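# Gradient Descent Trains Low-Rank MLPs of Any Polynomial Width with Linearly Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments of Xu et al. (2026) suggest that a wide multi-layer perceptron (MLP) with a smooth activation can be replaced by a very narrow one during training. Existing finite-size guarantees for fitting arbitrary labels on $N$ samples do not reach such networks, because they need one layer with at least $N$ weights. This paper shows that depth can supply these weights instead. Fix the number of outputs and any $c\in(0,1/2]$. We prove that gradient descent (GD) trains a plain MLP of width $N^c$, with $O(N)$ parameters, to fit arbitrary labels on slightly perturbed inputs in polynomially many steps. The initialization consists of two copies of a random orthogonal network, with a small first layer and a large last layer. For every width $w$ down to about $\log^2N$, the number of steps is $N^{O(\log N/\log w)}$. For tanh, we prove a matching lower bound on the condition number of the Jacobian at every orthogonal initialization.

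## 1 Introduction

Low-rank training aims to reach the loss of a large network while optimizing only small matrices. In deep linear networks this is justified by invariant subspaces of the GD dynamics (Yaras et al., 2023). Xu et al. (2026) found that these subspaces approximately survive in MLPs with smooth activations and $K$ outputs. In their two-layer analysis, the initial gradient has rank $K$ up to a tail of the order of the initialization scale. This led them to the *low-rank MLP*: a projection of the input, followed by orthogonally initialized layers of width $\Theta(K)$. In their experiments it nearly matches the full network.

A wide network, however, can be trained to fit any labels. It is unclear whether a low-rank MLP keeps this ability, and how narrow it can be before losing it. The low-rank structure appears to be an obstacle, since the nonlinear part of the labels must be fitted through the small tails of the gradients. We show that the tails of different layers are quantitatively independent. Our contributions are the following.

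> **Contributions**
>
> - **Conditioning below the square-root width (Theorem 3.4).** For fixed $K$ and width $w=N^c$, a random orthogonal MLP of depth $O(N/w^2)$ has a polynomially conditioned Jacobian. The parameter count is optimal up to a constant factor.
> - **Global convergence of GD (Theorem 3.5 and Corollary 3.6).** With all weight matrices trained at one step size, GD fits arbitrary labels in $N^{O(\log N/\log w)}$ steps. The network has no skip connections, biases or normalization. The result covers GELU, SiLU and tanh.
> - **A matching lower bound (Theorem 4.1).** For tanh, no orthogonal initialization has a condition number below $N^{\Omega(\log N/\log w)}$, whatever the inputs, the outer layers or the polynomial depth.

**Related work.** The closest results are those of Bombari et al. (2022), who reach width $\sqrt N$ up to logarithms, and Lee et al. (2022), who treat a specially constructed narrow network in the infinite-depth limit. Section 5 gives a fuller comparison.

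## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_i$ is the $i$th largest singular value. The product $u\cdot v=u^\top v$ is bilinear, also for complex vectors.

**Data.** The inputs are $x_1,\dots,x_N\in\mathbb R^d$, collected as the columns of $X$. The labels $Y\in\mathbb R^{K\times N}$ are arbitrary.

**Network architecture.** Let $V\in\mathbb R^{d\times w}$ have orthonormal columns. We study

$$f_\Theta(x)=W_L\,\phi\big(W_{L-1}\,\phi(\cdots\phi(W_1V^\top x)\cdots)\big),\qquad \Theta=(W_1,\dots,W_L).\tag{1}$$

This is the low-rank MLP of Xu et al., with their input factor frozen at $V$ and their output factor set to the identity. We write $\mathbf J$ for the Jacobian of $\Theta\mapsto f_\Theta(X)\in\mathbb R^{NK}$.

**Training.** We run GD on the squared loss:

$$\mathcal L(\Theta)=\tfrac12\|f_\Theta(X)-Y\|_F^2,\qquad \Theta(t+1)=\Theta(t)-\eta\nabla\mathcal L(\Theta(t)).$$

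### 2.1 Case Study: Where the Rank Must Come From

Take $K=1$ and $w=N^{1/10}$. If $\phi$ is linear, then $\mathbf J$ has rank at most $w$ at every depth. If $\phi$ is smooth and the preactivations are small, the other $N-w$ singular values come entirely from higher Taylor terms. One layer contributes only $w^2=N^{1/5}$ columns, so full rank requires the higher-order terms of at least $N^{4/5}$ layers. To use $O(N)$ parameters, a typical layer must add $\Omega(w^2)$ new directions. The usual approach of bounding the contribution of one wide layer is therefore unavailable.

## 3 Analysis of Deep Low-Rank MLPs

### 3.1 Definitions and Assumptions

We first define the Taylor degree needed to distinguish $NK$ points at width $w$.

**Definition 3.1 (Resolving degree).** Let $p=\lfloor w/4\rfloor$ and $\rho=\sqrt{1-(4NK)^{-2/(p-1)}}$. The resolving degree $k_*$ is the least positive integer with $\rho^{k_*}\le 1/(16NK)$.

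When $w\ge\log^2(4NK)$, we have $k_*=O(1+\log(NK)/\log w)$; see Appendix A.6.

**Assumption 3.2 (Input data).** We have $x_i=\mu_i+\omega g_i$, where $\|\mu_i\|\le1$, $\omega\in(0,1]$, and the $g_i$ are independent standard Gaussian vectors. The $\mu_i$ and $V$ are fixed.

- **Arbitrary centers.** No separation or whitening is required, and $\omega$ may be inverse polynomial. Some perturbation is necessary, since equal inputs cannot receive different labels.
- **Arbitrary subspace.** The matrix $V$ may be computed from the initial gradient on an independent batch, in the manner of Xu et al.

**Assumption 3.3 (Activation and initialization).** The width satisfies $w\ge\max\{4K,8\}$. Furthermore:

- $\phi(0)=0$ and $\phi'(0)=1$. Near $0$, $\phi$ agrees with a function that is holomorphic and not injective on some connected open set $\Omega\subset\mathbb C$ containing $0$.
- $Q_1,\dots,Q_{L-1}$ are independent Haar matrices in $O(w)$, independent of the data. The fixed matrix $B\in\mathbb R^{K\times w}$ has orthonormal rows.

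The first condition holds for GELU and SiLU, multiplied by $2$ to normalize the slope, because they are analytic and not monotone on $\mathbb R$. It holds for tanh because tanh has period $\pi\mathrm i$.

We use two initializations. The *orthogonal network* has width $w$ and

$$W_1=\epsilon Q_1,\qquad W_l=Q_l\ \ (1<l<L),\qquad W_L=\epsilon^{-1}B.\tag{2}$$

The *doubled network* has width $2w$, zero initial output, and

$$W_1=\epsilon\begin{bmatrix}Q_1\\Q_1\end{bmatrix},\qquad W_l=\begin{bmatrix}Q_l&0\\0&Q_l\end{bmatrix},\qquad W_L=\frac{\alpha}{\epsilon}\begin{bmatrix}B&-B\end{bmatrix}.\tag{3}$$

Training updates all entries of these matrices, including the zero blocks.

### 3.2 Main Results

Throughout, $C_0$ is a sufficiently large constant that depends only on $\phi$.

**Theorem 3.4 (Conditioning from depth).** *Suppose Assumptions 3.2 and 3.3 hold. Let $\delta\in(0,1/2]$ and $\Lambda=NLw/(\omega\delta)$, and suppose*

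$$L\ \ge\ C_0\Big(Kk_*\Big\lceil \frac{NK^2}{w^2}\Big\rceil+\log\frac1\delta\Big),\qquad 0<\epsilon\le\Lambda^{-C_0}.\tag{4}$$

*Then, with probability at least $1-\delta$, the Jacobian of the orthogonal network (2) satisfies*

$$\epsilon^{C_0Kk_*}\ \le\ \sigma_{NK}(\mathbf J)\ \le\ \sigma_1(\mathbf J)\ \le\ \epsilon^{-2}.$$

**Theorem 3.5 (Global convergence).** *Under the hypotheses of Theorem 3.4, the following holds with probability at least $1-\delta$. For every $Y$ and every $\alpha\ge\epsilon^{-C_0Kk_*}(1+\|Y\|_F)$, GD from (3) with step size $\eta=\epsilon^8/\alpha^2$ satisfies*

$$\mathcal L(\Theta(t))\le\big(1-\epsilon^{C_0Kk_*}\big)^t\,\mathcal L(\Theta(0))\qquad\text{for all }t\ge0.$$

**Discussion of Theorems 3.4 and 3.5.** For $w\le\sqrt N$ and fixed $\delta$, the depth condition amounts to $Lw^2\gtrsim k_*K^3N$. It constrains the total number of weights, and no individual layer has to be large. Neither theorem assumes anything about the training trajectory. The labels may depend on the inputs in any way.

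**Proof sketch.** The gradient of one layer depends on the earlier layers through the forward pass, and on the later layers through the backward pass. We remove the first dependence by fixing *probe points at the last hidden layer* and running the network in reverse. The layers can then be revealed one at a time, from the output to the input.

We construct $O(k_*\lceil NK^2/w^2\rceil)$ orthogonal matrices whose layer gradients together span all directions at the probes. Thus, while many directions are missing, one of these matrices would add many of them. A small-ball inequality on $O(w)$ shows that a Haar matrix does nearly as well with constant probability. A determinant potential bounds the number of layers needed. A leave-one-out argument then transfers the result from the probes to the data.

**Quantifying the bounds.** The next result states the cost in terms of $N$ and $w$.

**Corollary 3.6.** *Fix $\phi$, $K$ and $\delta$, and let $\omega\ge1/N$. Take the smallest $L$ and the largest $\epsilon$ allowed by (4). If $\log^2(4NK)\le w\le\sqrt N$, the doubled network has $O(N\log N/\log w)$ trainable parameters. With probability at least $1-\delta$, GD as in Theorem 3.5 brings the loss below $\zeta\mathcal L(\Theta(0))$, for any $\zeta\in(0,1/2]$, within*

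$$N^{O(\log N/\log w)}\log(1/\zeta)$$

*steps. In particular, width $N^c$ needs $O(N)$ parameters and polynomially many steps. For fixed $w$, the number of steps is at most $\exp(O(N^{22/w}\log^2N))\log(1/\zeta)$.*

By Sard's theorem, a smooth model with fewer than $NK$ parameters can interpolate only a null set of labels. The parameter count at width $N^c$ is therefore optimal up to a constant.

**The role of smoothness.** Smoothness keeps each layer close to an isometry, so signals pass through polynomially many layers with little distortion. It also makes the degree-$k$ features very small, of order $\epsilon^{k-1}$ up to combinatorial factors. This is the source of the exponent $k_*$. The next section shows that, for tanh, a larger $\epsilon$ cannot remove this cost.

## 4 Optimality of the Width–Conditioning Tradeoff

**Theorem 4.1 (Lower bound).** *Let $\phi=\tanh$, and let $N$ exceed an absolute constant. Consider (1) with hidden width $m\ge\max\{w,K,2\}$, where $m+1\le N^{1/16}$ and $\log L\le N^{1/8}$. Suppose each $W_l$ with $1<l<L$ is an orthogonal matrix times a scalar in $(0,1]$. Then, for all $W_1$, $W_L$ and all inputs,*

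$$\sigma_{\lceil N/2\rceil}(\mathbf J)\ \le\ N^{-\frac{\log N}{256\log m}}\ \sigma_1(\mathbf J).$$

**Discussion of Theorem 4.1.** Consider tanh networks in the setting of Corollary 3.6, with $\log^2(4NK)\le w\le N^{1/20}$. By Theorems 3.4 and 4.1, the best condition number among these initializations is

$$N^{\Theta(\log N/\log w)}.$$

It is polynomial exactly when $w=N^{\Omega(1)}$. Haar weights attain the optimal order of the exponent with $O(N\log N/\log w)$ parameters.

The bound also limits training in the regime of Theorem 3.5. Put $\vartheta=N^{-\log N/(128\log m)}$. Run GD on the linearized network from zero output, with a stable step size $\eta\le2/\sigma_1^2(\mathbf J)$. At least half of the eigendirections of $\mathbf J\mathbf J^\top$ retain a factor $1-2\vartheta$ or more of their residual in each step. For independent random sign labels, the expected loss therefore stays at least a quarter of its initial value for $1/(8\vartheta)$ steps.

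## 5 Related Work

**Low-rank training.** Yaras et al. (2023) reduce deep linear networks to narrow ones, and Xu et al. (2026) extend the reduction empirically to smooth MLPs. Neither gives a convergence guarantee for a narrow nonlinear network. Wang et al. (2026) compress a wide layer by moment matching, to a polylogarithmic width whose exponent is the dimension of a neuron. Our networks are trained directly and are not derived from a wide model.

**Global convergence with few parameters.** Early results need polynomially wide layers (Du et al., 2019; Allen-Zhu et al., 2019), and later ones need one layer of width $N$ (Nguyen and Mondelli, 2020). Montanari and Zhong (2022) and Bombari et al. (2022) obtain well-conditioned tangent kernels with $N\operatorname{polylog}N$ parameters. In the latter work, two adjacent widths must have product much larger than $N\log^8N$. Its GD theorem also uses duplicated neurons and a large last layer. Theorem 3.5 allows every layer to have only $N^{2c}$ weights and removes the logarithms from the parameter count. Those works, in turn, have much better condition numbers, which they obtain at standard initialization scales.

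**Deep narrow networks.** Lee et al. (2022) prove trainability of ReLU MLPs whose width does not depend on $N$, using a purpose-built initialization and the limit $L\to\infty$. Chatterjee (2022) allows narrow layers when the inputs are linearly independent, which requires $d\ge N$. Gassiat and Suciu (2024) show that rough random initialization removes saddle points from control problems motivated by residual networks, and prove convergence for step-two nilpotent systems. Their view of randomness along the depth as a source of nondegeneracy is close to ours. Chizat (2025) shows that depth acts as width in residual networks. Madden (2024) proves generic interpolation with optimally few neurons for analytic activations, without a training guarantee. We know of no earlier polynomial-time guarantee for arbitrary labels with $O(N)$ parameters when every layer has far fewer than $N$ weights.

**Proof techniques.** The step from conditioning to convergence is the lazy-training argument of Chizat et al. (2019) and Oymak and Soltanolkotabi (2019). The determinant potential is familiar from linear bandits (Abbasi-Yadkori et al., 2011). Leave-one-out distances and polynomial anti-concentration are standard in smoothed analysis (Anderson et al., 2014; Bhaskara et al., 2014). Lemma A.1 adapts Ostrowski's overconvergence argument. Lemma A.2 joins a chosen matrix to a Haar matrix along a geodesic, as in the reduction of Bouland et al. (2019). Theorem 4.1 applies, block by block, the principle that polynomial approximation forces spectral decay (Belkin, 2018).

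## 6 Conclusion

The small tails of nearly low-rank gradients accumulate over depth at an optimal rate, up to constants, at every polynomial width. As a result, GD can train a low-rank MLP of any polynomial width to interpolation with linearly many parameters. For orthogonally initialized tanh networks, polynomial width is also necessary for polynomial conditioning.

### 6.1 Limitations and Future Work

**Limitations.** The results concern training loss in the lazy regime, and make no claim about feature learning or test error. The exponents are not optimized and grow linearly with $K$. ELU is not covered, because it is not analytic at zero. Theorem 4.1 bounds the Jacobian and the linearized dynamics. It does not rule out fast training that moves far from orthogonal weights.

**Future work.** The main open question is whether the large readout scale $\alpha$ can be removed. It would also be useful to remove $K$ from the exponent and to extend Theorem 4.1 to GELU and SiLU.

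## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. COLT, 2014.
- M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. COLT, 2018.
- A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
- A. Bouland, B. Fefferman, C. Nirkhe, U. Vazirani. On the complexity and verification of quantum random circuit sampling. Nature Physics, 2019.
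- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 2001.
- S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.
- L. Chizat. The hidden width of deep ResNets. arXiv preprint, 2025.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- P. Gassiat, F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.
- J. Lee, J. Y. Choi, E. K. Ryu, A. No. Neural tangent kernel analysis of deep narrow neural networks. ICML, 2022.
- B. Ya. Levin. *Distribution of Zeros of Entire Functions.* AMS, 1980.
- L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.
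- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Annals of Statistics, 2022.
- Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang, L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. ICLR, 2026.
- A. S. Xu, C. Yaras, M. Asato, Q. Qu, L. Balzano. Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208, 2026.
- C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

## A Proofs for Section 3

### A.1 Notation and Conventions

We replace $x_i$ by $V^\top x_i$, so that Assumption 3.2 holds in $\mathbb R^w$. The constants $c,C>0$ depend only on $\phi$ and may change from line to line. They do not depend on $C_0$, which is chosen last. By (4), any factor $\Lambda^C$ can thus be absorbed into any fixed positive power of $1/\epsilon$. Put $R=\epsilon^{-1/4}$.

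Let $\chi(z)=\sum_{j\ge1}\chi_jz^j$ be the local inverse of $\phi$ at $0$. Since $\phi$ is not linear,

$$\psi(z):=\phi'(\chi(z))=1+\psi_az^a+O(z^{a+1})$$

for some $a\ge1$ and $\psi_a\ne0$. Write $\phi_\epsilon(z)=\phi(\epsilon z)/\epsilon$ and $\chi_\epsilon(z)=\chi(\epsilon z)/\epsilon$.

We use two published inequalities.

- **Cartan's estimate** (Levin, 1980, Chapter I, Theorem 11). Let $h$ be holomorphic on $|t|\le2er$ with $h(0)=1$, and let $0<\kappa\le1$. On $|t|\le r$, outside discs whose radii sum to at most $4\kappa r$,
$$\log|h(t)|\ge-\Big(2+\log\frac{3e}{2\kappa}\Big)\log\max_{|t|\le 2er}|h|.$$
- **Carbery and Wright (2001, Theorem 8).** If $H\neq0$ is a real polynomial of degree at most $D$ and $g$ is standard Gaussian, then $\Pr(|H(g)|\le t^D\|H\|_{L^2})\le CDt$ for $t>0$, with an absolute constant $C$.

### A.2 Analytical Form of the Jacobian

The matrices $P_l=Q_l\cdots Q_1$ are independent and Haar distributed. For orthogonal $P$, define

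$$F_P(u)=P^\top\phi_\epsilon(Pu),\qquad F_P^{-1}(u)=P^\top\chi_\epsilon(Pu).$$

Let $u_0=x$ and $u_l=F_{P_l}(u_{l-1})$. In the network (2), layer $l$ has activation $\epsilon P_lu_l$. The output is $B'u_{L-1}$, where $B'=BP_{L-1}$.

For complex $|z|\le4R$, both $\phi_\epsilon$ and $\chi_\epsilon$ are within $C\epsilon|z|^2$ of $z$, and their derivatives are within $C\epsilon|z|$ of $1$. By induction, any composition $\Phi$ of at most $L$ maps $F_P^{\pm1}$ is holomorphic on $\|u\|\le2R$ and satisfies

$$\|\Phi(u)-u\|\le CL\epsilon\|u\|^2,\qquad \|D\Phi(u)-I\|\le CL\epsilon\|u\|.\tag{5}$$

Let $J(x)$ be the Jacobian of $f_\Theta(x)$ with respect to $W_2,\dots,W_{L-1}$. Parametrize perturbations of $W_l$ isometrically as $EQ_l$, and let $q_1,\dots,q_w$ be the rows of $P_l$. The rescaled preactivation of layer $l$ is $P_lu_{l-1}=\chi_\epsilon(P_lu_l)$. By the chain rule, the column of $J(x)$ belonging to the entry $E_{rr'}$ is

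$$(b_lq_r)\,\psi(\epsilon\,q_r\cdot u_l)\,\chi_\epsilon(q_{r'}\cdot u_l),\qquad b_l=B'\,D(F_{P_{L-1}}\circ\cdots\circ F_{P_{l+1}})(u_l).\tag{6}$$

By (5), $J$ is holomorphic on $\|x\|\le R$, where $\|J(x)\|\le C\sqrt L\,\|x\|\le\epsilon^{-1}$.

### A.3 Supporting Results

#### A.3.1 Auxiliary Results

The first lemma finds a usable Taylor coefficient of $\chi$ near any prescribed degree.

**Lemma A.1.** *For every $n\ge1$ there is an integer $k\in[n,Cn]$ with $|\chi_k|\ge c^k$ and $|\chi_{k+j}|\le C^j|\chi_k|$ for all $j\ge0$.*

*Proof.* Choose $r_0\le1$ with $|\chi_j|\le r_0^{-j}$ for all $j$. Choose $z_1\ne z_2$ in $\Omega$ with $\phi(z_1)=\phi(z_2)$, and a bounded domain $\Omega'$ containing $0,z_1,z_2$ whose closure lies in $\Omega$. Set

$$H(z)=z-\sum_{j<n}\chi_j\phi(z)^j.$$

Then $|H|\le C^n$ on $\Omega'$, and $H(z_1)-H(z_2)=z_1-z_2$.

Let $\Delta\subset\Omega'$ be a small closed disc about $0$ on which $|\phi|\le r_0/4$ and $\chi(\phi(z))=z$. The three-circles theorem, applied along a chain of discs, gives $\theta>0$ independent of $n$ such that

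$$|H(z_i)|\le(\sup_\Delta|H|)^\theta(\sup_{\Omega'}|H|)^{1-\theta},\qquad i=1,2.$$

Hence $\sup_\Delta|H|\ge c^n$ for some $c<1$.

On $\Delta$ we have $H=\sum_{j\ge n}\chi_j\phi^j$. If $k$ maximizes $|\chi_j|(r_0/2)^j$ over $j\ge n$, it follows that

$$c^n\le|\chi_k|(r_0/2)^k\le2^{-k}.$$

This gives $k\le Cn$ and $|\chi_k|\ge c^k$. Maximality gives the last claim. ∎

The next lemma shows that a function which is not too small at one point is not too small at a random point.

**Lemma A.2.** *Let $s\ge1$ be an integer. Let $F$ be holomorphic and bounded by $\epsilon^{-s}$ on the ball $\|z\|\le R$ of $\mathbb C^{w\times w}$ or $\mathbb C^w$, and real at real points. Suppose $|F(z_0)|\ge\epsilon^s$.*

1. *If $z_0\in O(w)$, then a Haar matrix $P$ satisfies $|F(P)|\ge\epsilon^{2s}$ with probability at least $1/4$.*
2. *If $z_0\in\mathbb R^w$, $\|z_0\|\le2$ and $s\le L$, then an input $x$ as in Assumption 3.2 satisfies $\|x\|\le\Lambda$ and $|F(x)|\ge\epsilon^{2s}$ with probability at least $1-\delta/(2N)$.*

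*Proof.* Let $F_D$ be the Taylor polynomial of $F$ of degree $D=32s$. Since $\Lambda/R\le\epsilon^{1/8}$, Cauchy's estimate on complex lines gives $|F-F_D|\le\epsilon^{3s}$ on $\|z\|\le\Lambda$. In particular, $|F_D(z_0)|\ge\epsilon^s/2$.

We show that, with the stated probability, the random point $z$ satisfies

$$|F_D(z)|\ge\Lambda^{-CD}|F_D(z_0)|.\tag{7}$$

This suffices, because $\Lambda^{-CD}\ge4\epsilon^s$.

**Part 1.** Let $P_*$ maximize $|F_D|$ on $O(w)$. With probability $1/2$, $P$ lies in $P_*SO(w)$; condition on this event. Almost surely $P=P_*e^Z$ for a unique skew-symmetric $Z$ with $\|Z\|<\pi$. By the Jacobian formula for the exponential map, the density of $Z$ is proportional to

$$\prod_\beta\frac{\sin(\beta/2)}{\beta/2},$$

where $\mathrm i\beta$ runs over the eigenvalues of $\operatorname{ad}Z$. As $|\beta|<2\pi$, this density is nonincreasing along rays from $0$. For $t\in I:=[1,1+w^{-2}]$, the density of $tZ$ is therefore at least $t^{-w(w-1)/2}\ge1/2$ times that of $Z$.

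For fixed $Z$, the function $h(t)=F_D(P_*e^{tZ})/F_D(P_*)$ is an exponential sum with frequencies in $[-\pi D,\pi D]$. It satisfies $h(0)=1$ and $|h|\le1$ on $\mathbb R$. The Phragmén–Lindelöf principle gives $|h(t)|\le e^{\pi D|t|}$ on $\mathbb C$.

Cartan's estimate with $r=2$ and $\kappa=1/(64w^2)$ gives $|h(t)|\ge w^{-CD}$ outside at most a quarter of $I$. Averaging over $t\in I$ and using the density comparison,

$$\Pr\big(|F_D(P_*e^Z)|<w^{-CD}|F_D(P_*)|\big)\le 2\cdot\tfrac14.$$

So (7) holds with unconditional probability at least $1/4$.

**Part 2.** Let $H(g)=F_D(\mu+\omega g)$. By their three-term recurrence, the normalized Hermite polynomials satisfy $|h_j(t)|\le(1+|t|)^j$. Expand $H$ in the at most $(w+1)^D$ Hermite products of degree at most $D$, and evaluate at $(z_0-\mu)/\omega$. Cauchy–Schwarz gives

$$|F_D(z_0)|\le(w+1)^{D/2}(1+3/\omega)^D\|H\|_{L^2}.$$

The Carbery–Wright inequality with $t=\delta/(4CDN)$ yields (7), except with probability $\delta/(4N)$. Here we used $D\le32L$. Finally, $\Pr(\|x\|>\Lambda)\le w/(\Lambda-1)^2\le\delta/(4N)$. ∎

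#### A.3.2 The Rank Gained from One Layer

Fix $k\in[k_*,Ck_*]$ from Lemma A.1, and define

$$A=\Big\lfloor\frac w{4K}\Big\rfloor,\quad G=\Big\lceil\frac{2NK}{Ap}\Big\rceil,\quad M=AGp,\quad S=9(a+1)kG,\quad \tau=\epsilon^{(a+2)k}.$$

Then $M\ge2NK$, $MK\le\Lambda^3$ and $G\le\lceil128NK^2/w^2\rceil$. By (4),

$$L-3\ge72KS+32\log(4/\delta).\tag{8}$$

In this subsection we condition on $P_{L-1}$, so $B'$ is fixed.

**Probe points.** Choose orthonormal vectors $e_{\kappa\beta},e'_{\kappa\beta}\in\mathbb R^w$, for $\kappa\in[K]$ and $\beta\in[A]$, such that row $\kappa$ of $B'$ equals $A^{-1/2}\sum_\beta e_{\kappa\beta}$. Any orthonormal system of this size can be rotated to have this property. As $2KA+2p\le w$, there is a $2p$-dimensional subspace orthogonal to these vectors. Identify it with $\mathbb C^p$.

In this subspace, choose $G$ unitary bases $(v_{gj})_{j\in[p]}$ such that vectors from different bases have Hermitian inner product of modulus at most $\rho$. Such bases exist. If $G\ge2$, then $Gp\le4NK$. For independent Haar bases, each of the fewer than $(4NK)^2$ pairs fails with probability $(1-\rho^2)^{p-1}=(4NK)^{-2}$.

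Regard $v_{gj}$ as a real vector, and let $v'_{gj}$ be the real vector that represents $\mathrm i v_{gj}$. The $M$ probe points are

$$o_n=K^{-1/2}\sum_{\kappa}e_{\kappa\beta}+v_{gj},\qquad n=(\beta,g,j).$$

Each has norm $\sqrt2$.

Call a family of real pairs $(u^n,b^n)$ *admissible* if $\|u^n-o_n\|\le\sqrt\epsilon$ and $\|b^n-B'\|\le\sqrt\epsilon$ for every $n$. For a matrix $P$ with rows $q_r$, let $\Psi(P)$ be the $MK\times w^2$ matrix whose block in position $(n,(r,r'))$ is

$$(b^nq_r)\,\psi(\epsilon\,q_r\cdot u^n)\,\chi_\epsilon(q_{r'}\cdot u^n).$$

This is holomorphic on $\|P\|\le R$, where $\|\Psi(P)\|\le C\sqrt M R^2\le\epsilon^{-1}$.

**Lemma A.3.** *There are orthogonal matrices $P^{(1)},\dots,P^{(S)}$ such that, for every admissible family,*

$$\frac1S\sum_{i=1}^S\Psi(P^{(i)})\Psi(P^{(i)})^\top\succeq\tau^2I.$$

*Proof.* Let $\theta$ range over the $3(a+1)$ multiples of $2\pi/(3(a+1))$ in $[0,2\pi)$. Let $\theta'$ range over the $3k$ multiples of $2\pi/(3k)$. For each of the $S$ triples $(g,\theta,\theta')$, choose an orthogonal matrix $P(g,\theta,\theta')$ whose first $KA+p$ rows are

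$$q_{\kappa\beta}(\theta)=e_{\kappa\beta}\cos\theta+e'_{\kappa\beta}\sin\theta,\qquad q_{gj}(\theta')=v_{gj}\cos\theta'+v'_{gj}\sin\theta'.$$

Put $\zeta_{\kappa\beta}=e_{\kappa\beta}-\mathrm ie'_{\kappa\beta}$ and $\xi_{gj}=v_{gj}-\mathrm iv'_{gj}$, as vectors of $\mathbb C^w$. These rows are then $\operatorname{Re}(e^{\mathrm i\theta}\zeta_{\kappa\beta})$ and $\operatorname{Re}(e^{\mathrm i\theta'}\xi_{gj})$. We extract one Fourier coefficient in each angle, dropping indices for the moment.

In $\theta$, the constant term of $\psi$ produces only the frequencies $\pm1$. The next term has top frequency $a+1$. Hence

$$\operatorname{avg}_\theta\ e^{-\mathrm i(a+1)\theta}(bq(\theta))\,\psi(\epsilon q(\theta)\cdot u)=2^{-a-1}\psi_a\epsilon^a\big[(b\zeta)(\zeta\cdot u)^a+O(\epsilon)\big].\tag{9}$$

In $\theta'$, consider the average of $e^{-\mathrm ik\theta'}(q(\theta')\cdot u)^m$. It vanishes for $m<k$ and equals $2^{-k}(\xi\cdot u)^k$ for $m=k$. For $m=k+j$ with $j\ge1$, its modulus is at most $2^{-k}(2k)^j|\xi\cdot u|^m$. Indeed, if $j<k$, only frequency $k$ contributes, and its coefficient has modulus $0$ or $2^{-m}\binom m{j/2}|\xi\cdot u|^m$. If $j\ge k$, the bound follows from $|q(\theta')\cdot u|\le|\xi\cdot u|$.

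Since $|\xi\cdot u|\le1+2\sqrt\epsilon$ and $k\le L$, Lemma A.1 now gives

$$\operatorname{avg}_{\theta'}\ e^{-\mathrm ik\theta'}\chi_\epsilon(q(\theta')\cdot u)=2^{-k}\chi_k\epsilon^{k-1}\big[(\xi\cdot u)^k+O(k\epsilon)\big].\tag{10}$$

Let $T_g$ be the average of $e^{-\mathrm i(a+1)\theta-\mathrm ik\theta'}\Psi(P(g,\theta,\theta'))$, restricted to the columns that pair a row $q_{\kappa\beta}$ with a row $q_{gj}$, in this order. Then $T=[T_1,\dots,T_G]$ is an $MK\times MK$ matrix.

The vector $B'\zeta_{\kappa\beta}$ is $A^{-1/2}$ times the $\kappa$th coordinate vector. Also, $\zeta_{\kappa\beta}\cdot o_{(\beta',g',j')}=K^{-1/2}\mathbf 1_{\beta=\beta'}$. By (9), (10) and admissibility, the entry of $T$ in row $(\kappa',\beta',g',j')$ and column $(\kappa,\beta,g,j)$ is

$$\gamma\Big[\mathbf 1_{\kappa=\kappa'}\mathbf 1_{\beta=\beta'}(\xi_{gj}\cdot v_{g'j'})^k+O(\Lambda^C\sqrt\epsilon)\Big],\qquad \gamma=\frac{\psi_a\chi_k\epsilon^{a+k-1}}{2^{a+k+1}A^{1/2}K^{a/2}}.$$

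The product $\xi_{gj}\cdot v_{g'j'}$ equals $\mathbf 1_{j=j'}$ if $g=g'$, and has modulus at most $\rho$ otherwise. So all absolute row and column sums of $T/\gamma-I$ are at most $4NK\rho^k+\Lambda^C\sqrt\epsilon\le1/2$. Thus $\sigma_{\min}(T)\ge|\gamma|/2$.

By convexity, every real unit vector $y$ satisfies

$$\frac1S\sum_i\|y^\top\Psi(P^{(i)})\|^2\ge\frac1G\sum_g\|y^\top T_g\|^2\ge\frac{\gamma^2}{4G}.$$

Finally, $|\chi_k|\ge c^k$ gives $|\gamma|/(2\sqrt G)\ge\epsilon^{a+2k}\ge\tau$. ∎

Put $\lambda=\tau^8/4$ and $\nu=\lceil M/(2S)\rceil$. Call a positive semidefinite $MK\times MK$ matrix *deficient* if at least $M/2$ of its eigenvalues are at most $\lambda$.

**Lemma A.4.** *Fix an admissible family and a deficient matrix $\Gamma$. With probability at least $1/4$ over a Haar matrix $P$,*

$$\det\big(\lambda I+\Gamma+\Psi(P)\Psi(P)^\top\big)\ge\lambda^{-\nu/2}\det(\lambda I+\Gamma).$$

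*Proof.* Let the columns of $Z$ be an orthonormal basis of the eigenspaces of $\Gamma$ with eigenvalue at most $\lambda$.

Some $i$ satisfies $\sigma_\nu(Z^\top\Psi(P^{(i)}))\ge\tau$. Suppose not. Since $S(\nu-1)<M/2$, there is a unit vector $y$ orthogonal to the top $\nu-1$ left singular vectors of all $S$ matrices. Then $Zy$ contradicts Lemma A.3.

Let $U$ and $U'$ contain the top $\nu$ left and right singular vectors for this $i$. Set $F(P)=\det(U^\top Z^\top\Psi(P)U')$. Then $|F(P^{(i)})|\ge\tau^\nu$, and $|F|\le\epsilon^{-\nu}$ on $\|P\|\le R$. Lemma A.2(1) with $s=(a+2)k\nu$ gives $|F(P)|\ge\tau^{2\nu}$ with probability at least $1/4$.

We have $(\lambda I+\Gamma)^{-1}\succeq ZZ^\top/(2\lambda)$. On this event, the ratio of the two determinants is therefore

$$\det\big(I+\Psi^\top(\lambda I+\Gamma)^{-1}\Psi\big)\ge\prod_{j\le\nu}\frac{\sigma_j^2(Z^\top\Psi)}{2\lambda}\ge\frac{F(P)^2}{(2\lambda)^\nu}\ge\lambda^{-\nu/2}.\qquad∎$$

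### A.4 Proof of Theorem 3.4

**Rank at the probes.** Condition on $P_{L-1}$ and run the network in reverse:

$$u_{L-1}^n=o_n,\qquad u_{l-1}^n=F_{P_l}^{-1}(u_l^n),\qquad \tilde x_n=u_0^n.$$

Define $b_l^n$ by (6). By (5), $\|\tilde x_n\|\le2$, and each family $(u_l^n,b_l^n)_n$ is admissible. This family depends only on $P_{l+1},\dots,P_{L-1}$, so it is independent of $P_l$.

Let $\Psi_l$ be the corresponding matrix $\Psi(P_l)$. By (6), it is the block belonging to layer $l$ of the matrix $\widetilde{\mathbf J}$ that stacks $J(\tilde x_1),\dots,J(\tilde x_M)$.

Reveal $P_{L-2},\dots,P_2$ in this order. Start from $\Gamma=0$, and add $\Psi_l\Psi_l^\top$ at each step. Call a step successful if the current $\Gamma$ is not deficient, or if the inequality of Lemma A.4 holds. Each step succeeds with conditional probability at least $1/4$. By Hoeffding's inequality and (8), there are at least $(L-3)/8\ge9KS$ successes, except with probability $\delta/4$.

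Suppose that this event holds and the final $\Gamma$ is deficient. Then $\Gamma$ was deficient at every step, so

$$\log\det(I+\Gamma/\lambda)\ge9KS\cdot\frac\nu2\log\frac1\lambda\ge\frac94MK\log\frac1\lambda.$$

But $\|\Gamma\|\le L\epsilon^{-2}$ bounds the left side by $2MK\log(1/\lambda)$, a contradiction. Hence $\widetilde{\mathbf J}\widetilde{\mathbf J}^\top\succeq\Gamma$ has fewer than $M/2$ eigenvalues that are at most $\lambda$. This event depends only on the weights, which we now fix.

**From the probes to the data.** Fix $i\in[N]$ and condition on the other inputs. Let $\Pi_i$ project onto the orthogonal complement of the rows of all $J(x_{i'})$ with $i'\ne i$. Since $I-\Pi_i$ has rank less than $NK\le M/2$, the matrix $\widetilde{\mathbf J}\Pi_i\widetilde{\mathbf J}^\top$ has fewer than $M$ eigenvalues that are at most $\lambda$.

Consequently, some probe satisfies $\sigma_K^2(J(\tilde x_n)\Pi_i)>\lambda/M$. Otherwise, choose in each of the $M$ row blocks a unit vector on which the quadratic form is at most $\lambda/M$. These vectors are orthonormal, and the form has trace at most $\lambda$ on their span. This would give $M$ eigenvalues that are at most $\lambda$.

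Let $U$ contain the top $K$ right singular vectors of $J(\tilde x_n)\Pi_i$, so that $\Pi_iU=U$. Set $F(x)=\det(J(x)U)$. Then

$$|F(\tilde x_n)|\ge(\lambda/M)^{K/2}\ge\tau^{5K},\qquad |F|\le\epsilon^{-K}\ \text{ on }\|x\|\le R.$$

Apply Lemma A.2(2) with $s=5(a+2)kK$, which is at most $L$ by (8). Except with probability $\delta/(2N)$, we obtain $\|x_i\|\le\Lambda$ and $|F(x_i)|\ge\tau^{10K}$. As $\|J(x_i)\|\le\tau^{-1}$, it follows that

$$\sigma_K(J(x_i)\Pi_i)\ge\tau^{11K-1}.$$

**Conclusion.** With probability at least $1-\delta$, all these events hold. Let $(y_1,\dots,y_N)\in\mathbb R^{NK}$ be a unit vector, and choose $i$ with $\|y_i\|\ge N^{-1/2}$. Then

$$\Big\|\sum_{i'}J(x_{i'})^\top y_{i'}\Big\|\ge\|\Pi_iJ(x_i)^\top y_i\|\ge\tau^{11K}=:s_0.\tag{11}$$

Adding the columns of $W_1$ and $W_L$ cannot decrease $\sigma_{NK}$, and $s_0\ge\epsilon^{CKk_*}$. This proves the lower bound.

By (5), the blocks of $\mathbf J$ for $W_1$, the inner layers and $W_L$ have norms at most $C\sqrt N\Lambda/\epsilon$, $C\sqrt{NL}\Lambda$ and $C\sqrt N\Lambda\epsilon$. Their sum is at most $\epsilon^{-2}$. ∎

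### A.5 Proof of Theorem 3.5

Work on the event of Appendix A.4, and let $\hat f(\Theta)=f_\Theta(X)/\alpha$ for the doubled network. Then $\hat f(\Theta(0))=0$. The Jacobian of $\hat f$ with respect to the upper-left blocks of the inner layers is the matrix in (11). Hence $\sigma_{NK}(D\hat f(\Theta(0)))\ge s_0$.

On the complex ball $\|\Theta-\Theta(0)\|_F\le\epsilon$, we have

$$\|W_1\|\le3\epsilon,\qquad \|W_l\|\le1+\epsilon\ \ (1<l<L),\qquad \|W_L\|\le2\alpha/\epsilon.$$

Since $\|x_i\|\le\Lambda$ and $\|\phi(z)\|\le(1+C\|z\|)\|z\|$ near $0$, all preactivations and activations have norm at most $6\epsilon\Lambda$. So $\hat f$ is holomorphic and bounded by $\epsilon^{-1}$ on this ball.

By Cauchy's estimates, the first two derivatives of $\hat f$ have norm at most $b:=\epsilon^{-4}$ on the ball of radius $\epsilon/2$. Therefore $\sigma_{NK}(D\hat f)\ge s_0/2$ on the ball $\mathcal B$ of radius $s_0/(2b)$ about $\Theta(0)$.

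Let $r_t=\hat f(\Theta(t))-Y/\alpha$ and $\gamma_0=s_0^2/(8b^2)$. The choice of $\alpha$ gives $\|r_0\|\le\gamma_0s_0/2$. The GD step is $-b^{-2}D\hat f(\Theta(t))^\top r_t$, which has norm at most $\|r_t\|/b$ when $\Theta(t)\in\mathcal B$.

Suppose that $\Theta(t')\in\mathcal B$ and $\|r_{t'}\|\le(1-\gamma_0)^{t'}\|r_0\|$ for all $t'\le t$. The total displacement through step $t+1$ is at most $\|r_0\|/(b\gamma_0)\le s_0/(2b)$, so $\Theta(t+1)\in\mathcal B$. Taylor's theorem gives

$$\|r_{t+1}\|\le(1-2\gamma_0)\|r_t\|+\frac{\|r_t\|^2}{2b}\le(1-\gamma_0)\|r_t\|.$$

This closes the induction. The theorem follows from $\mathcal L(\Theta(t))=\alpha^2\|r_t\|^2/2$ and $\gamma_0\ge\epsilon^{C_0Kk_*}$. ∎

### A.6 Proof of Corollary 3.6

For $w\ge8$ we have $p-1\ge w/11$. Hence

$$\rho^2\le\frac{22\log(4NK)}{w},\qquad \log\frac1\rho\ge\frac12(4NK)^{-22/w}.$$

If $w\ge\log^2(4NK)$ and $w\ge22^4$, the first inequality gives $\rho^2\le w^{-1/4}$. Thus $k_*\le\lceil8\log(16NK)/\log w\rceil$. If $\log^2(4NK)\le w<22^4$, then $NK$ and $k_*$ are bounded by absolute constants. For fixed $w$ and $K$, the second inequality gives $k_*=O(N^{22/w}\log N)$.

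In each case of the corollary, $L=O(k_*N/w^2)$ and $\Lambda=N^{O(1)}$. There are at most $4Lw^2$ trainable parameters. By Theorem 3.5, $\lceil\epsilon^{-C_0Kk_*}\log(1/\zeta)\rceil=N^{O(k_*)}\log(1/\zeta)$ steps suffice. ∎

## B Proof of Theorem 4.1

We divide the layers into a small number of blocks, on each of which the network is almost polynomial. Write $W_l=\epsilon_lQ_l$ for $1<l<L$, and let $h_l$ be the activation of layer $l$.

**Activations decay.** For real $z\ne0$, the expansion $\sinh^{-2}z=\sum_{n\in\mathbb Z}(z+\pi\mathrm in)^{-2}$ gives $\sinh^{-2}z\ge z^{-2}-1/3$. Equivalently,

$$\tanh^2z\le \frac{z^2}{1+2z^2/3}.$$

The right side is increasing and concave in $z^2$. By Jensen's inequality, $a_l=\|h_l\|^2/m$ satisfies $a_l\le a_{l-1}/(1+2a_{l-1}/3)$. Since $a_1\le1$, every input satisfies

$$\|h_l\|^2\le\frac{3m}{2l}.\tag{12}$$

**Blocks.** Put $\theta=N^{-1/2}$ and $l_0=\lceil2m/\theta\rceil$. Divide the layers $l_0<l\le L-1$ into consecutive blocks $(s,s']$, with $s'=\min\{s+\lfloor\theta s/m\rfloor,L-1\}$. Every block except possibly the last has $s'\ge(1+\theta/(2m))s$. There are therefore at most $1+4m\theta^{-1}\log L$ blocks.

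Fix a block. Let $\lambda_l=\prod_{s<j\le l}\epsilon_j\le1$ and $\bar h_l=h_l/\lambda_l$, so that

$$\bar h_l=\lambda_l^{-1}\tanh(\lambda_lQ_l\bar h_{l-1}).$$

View the block as a function of a complex input $h=\bar h_s$ in the ball of radius $R_s=c\sqrt{3m/(2s\theta)}$, where $c$ is a small absolute constant. Then $(s'-s)R_s^2\le3c^2/2$.

For $|z|\le1/2$, the function $\lambda_l^{-1}\tanh(\lambda_lz)$ is within $|z|^3$ of $z$, and its derivative is within $2|z|^2$ of $1$. Induction through the block gives $\|h\|/2\le\|\bar h_l\|\le2\|h\|$. It also shows that the derivative of $\bar h_{s'}$ with respect to any rescaled preactivation $Q_l\bar h_{l-1}$ has all its singular values in $[1/2,2]$.

Consequently, for $l\in(s,s']$, the $m\times m^2$ matrix $T_l(h)=\partial\bar h_{s'}/\partial Q_l$ is holomorphic on the ball. Its $m$ singular values lie in $[\|h\|/4,\,4\|h\|]$.

**Polynomial approximation.** The Jacobian of $f_\Theta(x_i)$ with respect to $W_l$ is

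$$J_l(x_i)=(\lambda_{s'}/\epsilon_l)\,b_i\,T_l(h_s(x_i)),\qquad b_i=\partial f_\Theta(x_i)/\partial h_{s'}.$$

The matrix $b_i$ is the same for all layers of the block.

Replace $T_l$ by its Taylor polynomial at $0$ of degree

$$n=\Big\lfloor\frac{\log N}{8\log(m+1)}\Big\rfloor\ge2.$$

By (12), $\|h_s(x_i)\|/R_s\le\sqrt\theta/c\le1/2$. Cauchy's estimate bounds the operator norm of the error in $T_l$ by $8\|h_s(x_i)\|(\sqrt\theta/c)^n$. Using the lower bound on the singular values of $T_l$, the resulting error in $J_l(x_i)$ has Frobenius norm at most

$$32(\sqrt\theta/c)^n\|J_l(x_i)\|_F.$$

After this replacement, every column of the block has the form $(b_i\,\pi(h_s(x_i)))_{i\le N}$, for a polynomial map $\pi:\mathbb R^m\to\mathbb R^m$ of degree at most $n$. These columns span at most $m(m+1)^n\le mN^{1/8}$ dimensions.

**Conclusion.** Keep the columns of the layers $l\le l_0$ and $l=L$ unchanged. Then $\mathbf J$ is within Frobenius distance $32(N^{-1/4}/c)^n\|\mathbf J\|_F$ of a matrix of rank at most

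$$(l_0+1)m^2+\big(1+4m\sqrt N\log L\big)mN^{1/8}\le4N^{11/16}+5N^{7/8}\le N/4.$$

By the Eckart–Young theorem and $\|\mathbf J\|_F^2\le NK\sigma_1^2(\mathbf J)$,

$$\sigma_{\lceil N/2\rceil}(\mathbf J)\le64\sqrt K\,(N^{-1/4}/c)^n\,\sigma_1(\mathbf J)\le N^{-n/8}\sigma_1(\mathbf J)$$

for large $N$. Since $n\ge\log N/(32\log m)$, the theorem follows. ∎
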